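# Sharp Remainders in Estimating Average Treatment Effects from Few Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression adjustment lowers the variance of the estimated average treatment effect (ATE) in a randomized trial, up to a remainder that pays for fitting the regression. Pitkin et al. (2013) put this remainder at $O(N^{-2})$ when covariates are random and four moments exist. We find, up to constants, the smallest worst-case remainder that any estimator can have. Suppose that each arm holds at least a fixed fraction of the $N$ subjects and that the $p\le N$ covariates are standardized up to a known factor. Suppose also that the responses and all unit linear combinations of the covariates have bounded moments of order $q>2$. The optimal remainder is then $(p/N^2)(N/p)^{(3-q)_+}$ among exactly unbiased estimators, and $(p/N^2)\min\{N/p,\,p^{1/(q-2)}\}^{(3-q)_+}$ among all estimators. Thus three moments are necessary and sufficient for the order $p/N^2$ to hold uniformly in $p$ and $N$. For fixed $p$, a biased estimator attains $N^{-2}$ at every $q>2$, an unbiased one needs three moments, and adjustment by a slope fitted to an independent trial of the same size needs at least four. Unequal moment orders for covariates and responses are also covered.

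## 1 Introduction

In a randomized controlled trial with treated response $T$ and control response $C$, the ATE is $\tau=\mathbb E T-\mathbb E C$. The difference in means estimates it without bias, and its variance is known exactly once two moments exist. Covariates can reduce that variance, but their relation to the response must be learned from the same trial. The net gain is a first-order reduction less a remainder.

Pitkin et al. (2013) study this trade with random covariates and a response surface that need not be linear. They assume four moments and a nonsingular covariance matrix. Their Lemma 4.4 writes the variance of the interacted least squares estimator as $V+O(N^{-2})$, and their Theorem 4.5 shows that $V$ never exceeds the variance of the difference in means. Their Corollary 4.2 gives exact unbiasedness in two special cases.

Later work bears on the remainder in two ways. One line expands the risk of least squares under stronger assumptions. The other replaces least squares by an out-of-sample prediction rule, so that the remainder becomes an excess prediction risk. Sections 2 and 3 review them.

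We ask how far the moment assumption can be lowered, and how small the remainder can be, when the estimator is ours to choose. Let the roughly standardized covariates have $a>2$ bounded moments in every direction, let the responses have $b\ge2$ moments, and keep both arm fractions away from zero. Theorem 4.2 gives matching upper and lower bounds for all $p\le N$, with and without exact unbiasedness. The order $p/N^2$ is uniformly attainable precisely when
$$
2/a+1/b\le 1 .
$$
Finiteness of the usual sandwich matrix is guaranteed only in the smaller region $2/a+2/b\le1$. Between the two boundaries the best slope cannot be estimated at the parametric rate, yet its variance reduction can be matched at that rate.

## 2 Least squares adjustment

First-order theory is due to Yang and Tsiatis (2001) and Tsiatis et al. (2008) for random covariates, and to Freedman (2008) and Lin (2013) for fixed populations. Lu, Yang and Wang (2023) reach $p=o(N)$ with a debiased estimator.

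Second-order results assume more. For the related problem of estimating one mean, Zhang, Brown and Cai (2019) bound the remainder of truncated least squares by $O(p^2/N^2)$. They assume $p=o(\sqrt N)$, sub-Gaussian or bounded covariates, and four residual moments. In the Gaussian linear model they find the exact remainder, which has order $p/N^2$. Kelley and Wager (2026) compare the $N^{-2}$ terms of simple and interacted regression, under twelve moments and a capped loss.

Truncation or capping cannot simply be dropped. Let $X=e^{-1/U}$ with $U$ uniform on $(0,1)$, and let the responses be standard normal and independent of $X$. Write $n_T,n_C$ for the arm sizes. For small $x$, with probability $2^{-n_C}(\log 1/x)^{-n_T}$ all treated covariates lie below $x$ and all control covariates lie above $e^{-2}$. On that event the conditional variance of the interacted estimator is at least a multiple of $x^{-2}$. Letting $x\to0$ shows that its variance is infinite at every sample size. A remainder bound based on moments alone therefore requires a different estimator.

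## 3 Adjustment by prediction

Subtracting a prediction fitted to other subjects preserves unbiasedness and ties the variance to prediction error (Wager et al. 2016; Wu and Gagnon-Bartsch 2018). For fixed populations, Chang, Middleton and Aronow (2024) correct the bias of least squares exactly, and Abadie et al. (2025) bound the variance of an unbiased ridge adjustment. Vlassis et al. (2021) observe that three folds used cyclically give uncorrelated estimates. We use their scheme.

The prediction bounds of order $p/N$ known to us are of two kinds. The first controls a product moment such as $\mathbb E|X|^2r^2$, where $r$ is the population residual, typically through four moments (Oliveira 2016). The second allows arbitrary covariates but bounds the response or its conditional second moment (Forster and Warmuth 2002; Mourtada, Vaškevičius and Zhivotovskiy 2021). In that setting nonlinear predictors are known to outperform linear ones (Shamir 2015; Vaškevičius and Zhivotovskiy 2020). With three moments, both the product moment and the supremum of the conditional second moment can be infinite, so neither kind of bound applies.

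Our predictor borrows leverage-dependent shrinkage from Forster and Warmuth, and the "be the leader" inequality from Kalai and Vempala (2005). The new step is to arrange the covariate space in shells and to correct each shell using only data from that shell and those inside it.

## 4 Random X formulation

We observe independent samples of $n_T$ copies of $(X,T)$ and $n_C$ copies of $(X,C)$. The covariate $X\in\mathbb R^p$ has the same law in both arms, with covariance matrix $\Sigma$. Put
$$
N=n_T+n_C,\qquad \pi_T=\frac{n_T}N,\qquad \pi_C=\frac{n_C}N,\qquad w=\frac1{n_T}+\frac1{n_C}=\frac1{N\pi_T\pi_C}.
$$
Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_a$ for the $L^a$ norm. Fix finite $a>2$, $b\ge2$, $K\ge2\sqrt a$ and $\varepsilon>0$. The assumptions are these.

1. *Design.* $\pi_T,\pi_C\ge\varepsilon$ and $1\le p\le N$.
2. *Covariates.* $\Sigma\succeq I$, and $\|u'X\|_a\le K|u|$ for every $u\in\mathbb R^p$.
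3. *Responses.* $\nu^2:=\|T-\mathbb ET\|_b^2+\|C-\mathbb EC\|_b^2$ is finite and positive.

Let $\mathcal P$ be the class of populations satisfying 2 and 3. Nonlinearity, heteroskedasticity and effect heterogeneity are otherwise unrestricted. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $a,b,K,\varepsilon$.

### 4.1 Remainder definition through regression

Let $\beta_T,\beta_C$ be the population least squares slopes, $f_T,f_C$ the nonlinear parts of the response surfaces, and $\sigma_T^2,\sigma_C^2$ the average error variances. The leading term of Pitkin et al. is
$$
V=\frac{\sigma_T^2+\operatorname{Var}f_T}{n_T}+\frac{\sigma_C^2+\operatorname{Var}f_C}{n_C}+\frac{(\beta_T-\beta_C)'\Sigma(\beta_T-\beta_C)}N .
$$
It is the variance obtained by subtracting the best fixed linear function. Indeed, with $\beta^*=\pi_C\beta_T+\pi_T\beta_C$, completing the square gives
$$
\frac{\operatorname{Var}(T-\beta'X)}{n_T}+\frac{\operatorname{Var}(C-\beta'X)}{n_C}=V+w(\beta-\beta^*)'\Sigma(\beta-\beta^*). \tag{1}
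$$
Define the remainder of an estimator by
$$
\operatorname{Rem}(\hat\tau)=\sup_{P\in\mathcal P}\frac{\mathbb E(\hat\tau-\tau)^2-V}{\nu^2}.
$$
Let $R_{\rm all}$ be its infimum over all estimators, and $R_{\rm unb}$ its infimum over estimators that are unbiased throughout $\mathcal P$. Auxiliary randomization is allowed. Averaging it out shows that this changes neither infimum.

### 4.2 ATE estimation

We first build a predictor of a response $Y$ from a vector $Z\in\mathbb R^d$ satisfying
$$
\mathbb EZZ'\succeq\lambda I,\qquad \|u'Z\|_a\le L|u|\quad\text{for all }u. \tag{2}
$$
In statements about this predictor, constants may depend on $\lambda$ and $L$. If $a>4$, replace $a$ by 4 throughout the construction and its analysis. Put $\alpha=(a-2)/2\in(0,1]$, $S=|Z|^2/d$, and
$$
x_j=2^jx_0,\qquad k_j=2L^ax_{j-1}^{-\alpha},\qquad W_j=\lambda/4+k_1+\dots+k_j .
$$
The constant $x_0\ge1$ is chosen so that $\sum_{j\ge1}k_j\le\lambda/4$.

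Take $2n$ independent observations, with $n/d>x_0$, and let $J$ be the least index with $x_J\ge n/d$. Divide the space into a core $A_0=\{S\le x_0\}$, shells $A_j=\{x_{j-1}<S\le x_j\}$ for $1\le j\le J$, and an exterior $A_{J+1}=\{S>x_J\}$.

1. *Core fit.* On the first $n$ observations, start from $\beta^{(0)}=0$ and iterate
$$
\beta^{(i)}=\beta^{(i-1)}+\frac{4\cdot\mathbf 1\{Z_i\in A_0\}}{\lambda(i+i_0)}\,Z_i\bigl(Y_i-Z_i'\beta^{(i-1)}\bigr),\qquad i_0=\lceil4dx_0/\lambda\rceil .
$$
Set $\hat\beta=\beta^{(n)}$.

2. *Shell corrections.* On the other $n$ observations, compute
$$
\hat\theta_j=\frac1{nW_j}\sum_iZ_i(Y_i-Z_i'\hat\beta)\,\mathbf 1\{Z_i\in A_1\cup\dots\cup A_j\},\qquad1\le j\le J .
$$
Set $\hat\theta_0=\hat\theta_{J+1}=0$, and predict $\hat g(z)=z'(\hat\beta+\hat\theta_j)$ for $z\in A_j$.

**Lemma 4.1.** *Assume (2) and $\mathbb EY^2<\infty$. There are $c_1,c_2>0$, depending only on $a,\lambda,L$, such that for $d\le c_2n$ the function*
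$$
\zeta=c_1\frac dn\,\min(S,n/d)^{1-\alpha}\,\mathbf 1\{S>x_0\}
$$
*is at most one, and for a new observation $(Z,Y)$,*
$$
\mathbb E\bigl[(1-\zeta)(Y-\hat g(Z))^2\bigr]+\tfrac14\mathbb E\bigl[\zeta\operatorname{Var}(Y\mid Z)\bigr]\le\min_\beta\mathbb E(Y-\beta'Z)^2+O(d/n)\,\mathbb EY^2 .
$$

All proofs are in the appendix. The lemma accounts for everything except a fraction $\zeta$ of each response. That fraction can be left unadjusted, which costs variance, or discarded, which costs bias. A threshold $y\in[1,\infty]$ will decide between the two.

In the trial take $Z=(1,X')'$, $d=p+1$ and $n=\lfloor\min(n_T,n_C)/12\rfloor$. Condition (2) holds with $\lambda=1/(2K^2+1)$ and $L=2K$. If $d>c_2n$, use the difference in means. Otherwise split each arm into three folds whose sizes differ by at most one. For each $k$ modulo 3, do the following.

1. Compute response means $m_T,m_C$ from $n$ subjects per arm in fold $k-1$. Write $Y=T-m_T$ for a treated subject and $Y=C-m_C$ for a control.
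2. Form $2n$ treated–control pairs from other subjects in fold $k-1$. From each pair independently keep the treated subject with probability $\pi_C$, and the control otherwise. Fit $\hat g$ to those kept.
3. In fold $k$, with $\delta=\zeta\mathbf 1\{S>y\}$, compute
$$
\Psi=(1-\delta)Y-(1-\zeta)\hat g(Z),\qquad \hat\tau_k=m_T-m_C+\bar\Psi_{T,k}-\bar\Psi_{C,k},
$$
where the bars denote arm means within the fold.

The estimator is $\hat\tau(y)=(\hat\tau_1+\hat\tau_2+\hat\tau_3)/3$. It uses $a$ and $K$, but neither $b$ nor $\nu$.

### 4.3 Relative performance of ATE estimators

**Theorem 4.2.** *Under assumptions 1–3, with $\gamma=(2-a+a/b)_+$,*
$$
R_{\rm unb}\asymp\frac p{N^2}\Bigl(\frac Np\Bigr)^{\gamma},\qquad
R_{\rm all}\asymp\frac p{N^2}\min\Bigl\{\frac Np,\;p^{1/(a-2)}\Bigr\}^{\gamma}.
$$
*The first order is attained by $\hat\tau(\infty)$. The second is attained by $\hat\tau(c_3p^{1/(a-2)})$, for a sufficiently large constant $c_3$.*

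The exponent $\gamma$ vanishes exactly when $2/a+1/b\le1$. This includes $a=b=3$. It also includes $a=4$, $b=2$, where the responses need only a variance. Further moments do not lower the order $p/N^2$.

The unbiased estimator also has an unbiased variance estimate. Let $n_{T,k},n_{C,k}$ be the fold sizes and $s_{T,k}^2,s_{C,k}^2$ the sample variances of $\Psi$ within them. Put
$$
\hat V=\frac19\sum_{k=1}^3\Bigl(\frac{s^2_{T,k}}{n_{T,k}}+\frac{s^2_{C,k}}{n_{C,k}}\Bigr).
$$
When the difference in means is used, let $\hat V$ be its usual variance estimate.

**Corollary 4.3.** *Under assumptions 1–3, if $2/a+1/b\le1$ and $n_T,n_C\ge2$, then $\mathbb E\hat\tau(\infty)=\tau$ and*
$$
\mathbb E\hat V=\operatorname{Var}\hat\tau(\infty)\le V+O(p\nu^2/N^2).
$$

Our adjustment is not linear in $X$. The next result shows that subtracting an estimated linear function is less effective, even when an entire second trial is supplied to estimate it.

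**Proposition 4.4.** *Under assumptions 1–3, let $\tilde\beta$ be any function of an independent trial with the same population and arm sizes. Then*
$$
\operatorname{Rem}\bigl(\bar T-\bar C-\tilde\beta'(\bar X_T-\bar X_C)\bigr)\gtrsim N^{-1}(p/N)^{2-2/a-2/b}.
$$

For fixed $p$ and $a=b=q>2$, the results compare as follows.

| Estimators | Best remainder | Is $O(N^{-2})$ attainable? |
|---|---|---|
| Slope from an independent trial | $\gtrsim N^{-(3-4/q)}$ | only if $q\ge4$ |
| Exactly unbiased | $\asymp N^{-\min(2,\,q-1)}$ | if and only if $q\ge3$ |
| Unrestricted | $\asymp N^{-2}$ | for every $q>2$ |

### 4.4 Alternative conditions

#### 4.4.1 Location and scale of X unknown

Assumption 2 asks that the covariates be roughly standardized in advance. For unbiased estimation this can be dispensed with.

**Proposition 4.5.** *Replace assumption 2 by the affine invariant condition that $\Sigma$ is nonsingular and $\|u'(X-\mathbb EX)\|_a\le K(u'\Sigma u)^{1/2}$ for all $u$. Then $R_{\rm unb}$ still has the order given in Theorem 4.2.*

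#### 4.4.2 Prediction

Lemma 4.1 also gives a bound for misspecified linear prediction.

**Corollary 4.6.** *Assume (2) with $a>2$, let $\|Y\|_b<\infty$ with $b\ge2$, and let $d\le n$. There is a predictor $\tilde g$, computed from $2n$ observations and from $a,\lambda,L$, such that*
$$
\mathbb E(Y-\tilde g(Z))^2-\min_\beta\mathbb E(Y-\beta'Z)^2\lesssim(d/n)^{1-\gamma}\|Y\|_b^2 .
$$

In particular, under (2) three moments suffice for an expected excess risk of order $d/n$.

### 4.5 Illustration on a least favorable population

One family of populations gives all the lower bounds. Let $B\sim\mathrm{Bernoulli}(\rho)$, $\xi$ uniform on $\{-1,1\}^p$, and $\epsilon\sim N(0,1)$ be independent. For $s\ge1$ with $\rho s^a\le1$, and for $\omega\in\mathbb R^p$ and $\eta\in\mathbb R$, put
$$
X=s^B\xi,\qquad T=\pi_TB(\omega'\xi+\epsilon+\eta),\qquad C=\pi_CB(\omega'\xi+\epsilon-\eta). \tag{3}
$$
Then $\tau=\rho\eta$. Call a subject *outer* if $B=1$.

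When $\rho$ is small, the best slope is determined by a few outer subjects, and they estimate it poorly. A linear adjustment spreads their noise over the whole population. But the best slope also achieves little here, because it must stay near zero to fit everyone else. A small correction applied only to outer subjects can match its gain while exposing few subjects to the noise. The shell corrections do this at every scale at once.

## 5 Conclusion

Under assumptions 1–3, the variance $V$ of Pitkin et al. can be attained to within $O(p\nu^2/N^2)$ with three moments, exact unbiasedness and an unbiased variance estimate. No estimator improves that order in the worst case. With fewer than three moments the remainder grows at the rates of Theorem 4.2, and a small bias can then lower its order.

The results concern rates. The constants have not been optimized and may be large. The benchmark is the best linear adjustment, which nonparametric methods can beat at particular nonlinear populations. The boundary case $a=2$ and the sharp constants are not settled here.

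## 6 Technical appendix

### Proof of Lemma 4.1

*Tails.* Minkowski's inequality gives $\mathbb ES^{a/2}\le L^a$. By Hölder's and Markov's inequalities,
$$
\mathbb E[ZZ';S>x]\preceq L^2P(S>x)^{1-2/a}I\preceq L^ax^{-\alpha}I. \tag{4}
$$
Write $G_j=\mathbb E[ZZ';A_j]$. Then $2G_j\preceq k_jI$ for $1\le j\le J+1$, and $(\lambda/2)I\preceq G_0\preceq L^2I$. Also $\lambda/4\le W_j\le\lambda/2$.

*The core.* This step is the standard stochastic approximation argument. Let $\beta_0=G_0^{-1}\mathbb E[ZY;A_0]$ and $D_i=\beta^{(i)}-\beta_0$. The residual $Y-Z'\beta_0$ is orthogonal to $Z$ on $A_0$, and its second moment there is at most $\mathbb EY^2$. The step size $t_i=4/\{\lambda(i+i_0)\}$ satisfies $t_idx_0\le1$. Hence
$$
\begin{aligned}
\mathbb E\bigl(|D_i|^2\mid D_{i-1}=D\bigr)&\le|D|^2-2t_iD'G_0D+t_i^2dx_0\,(\mathbb EY^2+D'G_0D)\\
&\le\Bigl(1-\frac2{i+i_0}\Bigr)|D|^2+t_i^2dx_0\,\mathbb EY^2 .
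\end{aligned}
$$
Take expectations, multiply by $(i+i_0)(i+i_0-1)$, and telescope. Since $|\beta_0|^2\le2\mathbb EY^2/\lambda$ and $i_0\lesssim d$,
$$
\mathbb E|\hat\beta-\beta_0|^2\lesssim(d/n)\,\mathbb EY^2. \tag{5}
$$

*The shells.* Condition on $\hat\beta$. Put $e=Y-Z'\hat\beta$, $h=\hat g(Z)-Z'\hat\beta$ and $v_j=\mathbb E[Ze;A_j]$. Let $\bar v_j=v_1+\dots+v_j$, with $\bar v_0=0$. For $1\le j\le J$, the mean of $\hat\theta_j$ is $\theta_j=\bar v_j/W_j$. Because $2G_j\preceq k_jI$,
$$
\mathbb E[(e-h)^2+h^2]\le\mathbb Ee^2-\sum_{j=1}^J\bigl(2\theta_j'v_j-k_j|\theta_j|^2\bigr)+\mathcal N,\qquad
\mathcal N=\sum_{j=1}^Jk_j\mathbb E|\hat\theta_j-\theta_j|^2 .
$$
We have $2\theta_j'\bar v_{j-1}-W_{j-1}|\theta_j|^2\le|\bar v_{j-1}|^2/W_{j-1}$, and so
$$
2\theta_j'v_j-k_j|\theta_j|^2\ge\frac{|\bar v_j|^2}{W_j}-\frac{|\bar v_{j-1}|^2}{W_{j-1}} .
$$
These terms sum to at least $2|\bar v_J|^2/\lambda$.

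Let $\mathcal R=\min_\beta\mathbb E(Y-\beta'Z)^2$. Since $\mathbb EZe=v_0+\bar v_J+v_{J+1}$,
$$
\mathbb Ee^2-\mathcal R\le\frac{|\mathbb EZe|^2}\lambda\le\frac{2|\bar v_J|^2+4|v_0|^2+4|v_{J+1}|^2}\lambda .
$$
The terms in $\bar v_J$ cancel, leaving
$$
\mathbb E[(e-h)^2+h^2]\le\mathcal R+4|v_0|^2/\lambda+4|v_{J+1}|^2/\lambda+\mathcal N. \tag{6}
$$

*The noise.* Each $\hat\theta_j$ is a sample mean, so
$$
\mathbb E|\hat\theta_j-\theta_j|^2\lesssim\frac dn\sum_{i=1}^j\mathbb E[Se^2;A_i].
$$
On $A_i$, for $1\le i\le J$, we have $\sum_{j\ge i}k_j\lesssim x_i^{-\alpha}\le S^{-\alpha}$ and $S\le2n/d$. Exchanging the sums gives
$$
\mathcal N\lesssim\frac dn\,\mathbb E\bigl[\min(S,n/d)^{1-\alpha}e^2;\ x_0<S\le x_J\bigr].
$$
By Cauchy–Schwarz and (4), $|v_{J+1}|^2\lesssim(d/n)^\alpha\,\mathbb E[e^2;A_{J+1}]$. We may therefore choose $c_1$ so that the last two terms of (6) total at most $\mathbb E[\zeta e^2]/4$. Then choose $c_2$ so that $d\le c_2n$ implies $n/d>x_0$ and $\zeta\le c_1(d/n)^\alpha\le1$.

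Finally, $(e-h)^2\ge e^2/2-h^2$ gives
$$
(1-\zeta)(e-h)^2\le(e-h)^2+h^2-\zeta e^2/2 .
$$
With (6), this yields
$$
\mathbb E[(1-\zeta)(Y-\hat g)^2]+\tfrac14\mathbb E[\zeta e^2]\le\mathcal R+4|v_0|^2/\lambda .
$$
Now $\mathbb E(e^2\mid Z)\ge\operatorname{Var}(Y\mid Z)$ and $v_0=G_0(\beta_0-\hat\beta)$. Averaging over $\hat\beta$ and using (5) completes the proof. ∎

### Proof of Theorem 4.2: upper bounds

We may assume $a\le4$, since $\gamma=0$ for all $a\ge4$ and the classes are nested. The value $L=2K$ in (2) follows from the triangle inequality. For $\lambda$, combine
$$
\mathbb E(u_0+u'X)^2\ge(u_0+u'\mathbb EX)^2+|u|^2\quad\text{with}\quad u_0^2\le2(u_0+u'\mathbb EX)^2+2K^2|u|^2 .
$$
If $d>c_2n$, then $p\gtrsim N$, and the difference in means has remainder $O(1/N)=O(p/N^2)$. So suppose $d\le c_2n$, in which case $n\asymp N$.

*Two moment bounds.* Put $\Lambda=\min(y,n/d)$, and note that $1-\alpha\le\gamma+(a/2)(1-2/b)$. On $\{x_0<S\le y\}$ we have $1\le\min(S,n/d)\le\min(S,\Lambda)$. Hölder's inequality gives, for any response $Y$,
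$$
\mathbb E[\zeta Y^2;S\le y]\lesssim\frac dn\Lambda^\gamma\,\mathbb E\bigl[S^{(a/2)(1-2/b)}Y^2\bigr]\lesssim\frac dn\Lambda^\gamma\|Y\|_b^2. \tag{7}
$$
Also $\mathbb E\delta\lesssim(d/n)\,\mathbb E[S^{1-\alpha};S>y]\lesssim(p/N)\,y^{2-a}$. For $c_3$ large enough, both thresholds in the theorem therefore satisfy
$$
\mathbb E\delta\le1/(4N). \tag{8}
$$

*Decomposition of the error.* Let $\Delta=\mathbb E(T\mid X)-\mathbb E(C\mid X)-\tau$. For the means used with fold $k$, let $E_k=\tau-(m_T-m_C)$. Then $\mathbb EE_k=0$ and $\mathbb EE_k^2\lesssim\nu^2/N$. The term $(1-\zeta)\hat g$ has the same conditional mean in both arms. Hence
$$
\hat\tau_k-\tau=U_k-\mathbb E[\delta\Delta]-E_k\,\mathbb E\delta, \tag{9}
$$
where $U_k$ has mean zero given the other two folds. Here the coin tosses count as part of the training fold.

The variable $U_{k-1}$ does not involve fold $k$, so it is uncorrelated with $U_k$. With three folds this covers every pair. If $y=\infty$ then $\delta=0$, and (9) proves unbiasedness.

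*The variance.* Given $m_T,m_C$, let $Q$ be the law of $(Z,Y)$ for a subject who is treated with probability $\pi_C$. The training observations are independent draws from $Q$. Let $M_0$ be the expectation of $w\,\mathbb E_Q\Psi^2$ over the training fold; it is the same for each $k$. Since $w\pi_C=1/n_T$ and $w\pi_T=1/n_C$,
$$
\mathbb EU_k^2\le3\{1+O(1/N)\}M_0. \tag{10}
$$
The variance decomposition for a mixture, together with (1), gives
$$
w\min_\beta\mathbb E_Q(Y-\beta'Z)^2=V+E_k^2/N,\qquad w\operatorname{Var}_Q(Y\mid Z)\ge(\Delta+E_k)^2/N .
$$
Moreover $\Psi=(1-\zeta)(Y-\hat g)+\zeta Y\mathbf 1\{S\le y\}$, so by convexity
$$
\Psi^2\le(1-\zeta)(Y-\hat g)^2+\zeta Y^2\mathbf 1\{S\le y\}. \tag{11}
$$
Apply Lemma 4.1 and (7) under $Q$, and average over $m_T,m_C$. The average of $\|Y\|_{L^b(Q)}^2$ is $O(\nu^2)$. Using $\zeta\ge\delta$ and $\mathbb EE_k=0$, we obtain
$$
M_0\le V-\frac{\mathbb E[\delta\Delta^2]}{4N}+O\Bigl(\frac{p\Lambda^\gamma\nu^2}{N^2}\Bigr).
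$$

*The bias.* By Cauchy–Schwarz and (8), $(\mathbb E[\delta\Delta])^2\le\mathbb E[\delta\Delta^2]/(4N)$, which the negative term above absorbs. Put $F=\frac13\sum_kU_k-\mathbb E[\delta\Delta]$. Since $V\lesssim\nu^2/N$, (10) gives
$$
\mathbb EF^2\le\{1+O(1/N)\}\bigl\{M_0+(\mathbb E[\delta\Delta])^2\bigr\}\le V+O(p\Lambda^\gamma\nu^2/N^2).
$$
The last term of (9) has second moment $O(\nu^2/N^3)$. Thus
$$
\mathbb E(\hat\tau(y)-\tau)^2\le(1+1/N)\,\mathbb EF^2+(1+N)\,O(\nu^2/N^3)\le V+O(p\Lambda^\gamma\nu^2/N^2).
$$
Substituting the two values of $y$ gives both upper bounds. ∎

### Proof of Theorem 4.2: lower bounds

*The family.* In (3), $\mathbb EX=0$ and $\Sigma=(1-\rho+\rho s^2)I$, where the scalar lies in $[1,2]$. Khintchine's inequality, $\|u'\xi\|_a\le\sqrt a\,|u|$, gives $\|u'X\|_a\le2^{1/a}\sqrt a\,|u|$. So these populations belong to $\mathcal P$. The same inequality gives
$$
\nu^2\lesssim\rho^{2/b}(1+|\omega|^2+\eta^2), \tag{12}
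$$
and the term $\eta^2$ can be omitted when $\rho=1$.

We have $\operatorname{Cov}(X,T)=\pi_T\rho s\,\omega$ and $\operatorname{Cov}(X,C)=\pi_C\rho s\,\omega$. Taking $\beta=0$ in (1) then gives
$$
NV=\rho(1+|\omega|^2)+\rho(1-\rho)\eta^2-\frac{4\pi_T\pi_C\,\rho^2s^2|\omega|^2}{1-\rho+\rho s^2}.
$$
Fix $1\le s^2\le N/p$. Draw $\omega\sim N(0,(t/p)I)$, where $t=\pi_T\pi_Cs^2p/N\le1$. Put $v=(1+t)/N$ and $V_0=v\rho+\rho(1-\rho)\eta^2/N$. Then
$$
\mathbb E_\omega V\le V_0-2\rho^2t^2/p. \tag{13}
$$
We show that an estimator can realize only about half of this saving. We may assume that its remainder is finite, so that the expectations below exist.

*Information about $\eta$.* Let $M\sim\mathrm{Binomial}(N,\rho)$ count the outer subjects. They can be identified from $X$ when $s>1$, and we use $s=1$ only with $\rho=1$. Let $\Xi$ be the $M\times p$ matrix of their vectors $\xi$. Let $z\in\{-1,1\}^M$ record their arms, with $+1$ for treatment. Let $\mathbf Y$ list their responses, divided by $\pi_T$ or $\pi_C$ as appropriate.

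Given the covariates, and with $\omega$ integrated out,
$$
\mathbf Y\sim N(\eta z,\Gamma),\qquad\Gamma=I+(t/p)\,\Xi\Xi' .
$$
The score for $\eta$ is $H=z'\Gamma^{-1}(\mathbf Y-\eta z)$. It is conditionally centered and normal, with variance $z'\Gamma^{-1}z\le N$. Changing the sign of a row of $\Xi$ preserves its law, so the off-diagonal entries of $\Gamma^{-1}$ have mean zero. Hence $\mathbb EH^2=\mathbb E\operatorname{tr}\Gamma^{-1}$.

Apply the identity
$$
\frac1x=\frac1{1+t}-\frac{x-1-t}{(1+t)^2}+\frac{(x-1-t)^2}{(1+t)^2\,x}
$$
to the eigenvalues of $\Gamma$, all of which are at least one. The matrix $\Gamma-(1+t)I$ has zero diagonal, and its other entries have second moment $t^2/p$. As $\mathbb EM(M-1)\le N^2\rho^2$,
$$
\mathbb EH^2\le\frac{N\rho}{1+t}+\frac{N^2\rho^2t^2}{p(1+t)^2},\qquad\text{that is,}\qquad v^2\,\mathbb EH^2\le v\rho+\frac{\rho^2t^2}p. \tag{14}
$$
In each case below we choose a variable $W$ and use $(\hat\tau-\tau)^2\ge2(\hat\tau-\tau)W-W^2$.

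*Unbiased estimators.* Take $\rho=s^{-a}$. After integrating out $\omega$ we still have $\mathbb E\hat\tau=\rho\eta$ for every $\eta$. The likelihood ratio is differentiable in $L^2$ at $\eta=0$, because the conditional information is at most $N$. Therefore $\mathbb E[\hat\tau H]=\rho$ at $\eta=0$.

With $W=vH$, (14) shows that the average risk at $\eta=0$ is at least $V_0-\rho^2t^2/p$. By (13) this exceeds $\mathbb E_\omega V$ by at least $\rho^2t^2/p$. Dividing by the average of (12) gives
$$
\operatorname{Rem}(\hat\tau)\gtrsim\rho^{2-2/b}\,t^2/p\asymp\frac p{N^2}\,(s^2)^{2-a+a/b}. \tag{15}
$$
Choose $s^2=N/p$ if $\gamma>0$, and $s=1$ otherwise. This proves the bound for $R_{\rm unb}$.

*All estimators, $s=1$.* Here and in the next case we use the integration by parts behind the van Trees inequality (Gill and Levit 1995). Take $\rho=1$, draw $\eta\sim N(0,A)$ independently of $\omega$, and let $W=v(H-\eta/A)$. Integration by parts in $\eta$ gives $\mathbb E[(\hat\tau-\tau)W]=v$, while $\mathbb EW^2=v^2\mathbb EH^2+v^2/A$. The Bayes risk is thus at least $V_0-t^2/p-v^2/A$. Neither $V$ nor $\nu$ depends on $\eta$. Letting $A\to\infty$ gives $R_{\rm all}\gtrsim p/N^2$.

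*All estimators, $s>1$.* Fix a continuously differentiable density $\phi_0$ on $[1/2,1]$ that vanishes at the endpoints and has finite Fisher information. Draw $\rho$ from $\phi(\rho)=s^a\phi_0(s^a\rho)$ and $\eta$ from $N(0,1)$, independently of each other and of $\omega$. Note that $t$ does not depend on $\rho$. Put
$$
W=vH+\frac{\eta(M-N\rho)}N+\eta\Bigl[\frac{\{\rho(1-\rho)\phi(\rho)\}'}{N\phi(\rho)}-v\Bigr].
$$
If $f$ is the joint density of the data and $(\eta,\rho)$, then
$$
Wf=\partial_\eta(vf)+\partial_\rho\{\eta\rho(1-\rho)f/N\}.
$$
Integrating by parts against $\hat\tau-\rho\eta$ gives $\mathbb E[(\hat\tau-\tau)W]=\mathbb EV_0$.

The three terms of $W$ are orthogonal, since the first is centered given the covariates and $(\eta,\rho)$, and the second is centered given $(\eta,\rho)$. The third has second moment $O(N^{-2})$, because $\mathbb E(\rho\phi'/\phi)^2$ is finite and does not depend on $s$. By (14),
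$$
\mathbb EW^2\le\mathbb EV_0+t^2\,\mathbb E\rho^2/p+O(N^{-2}).
$$
Together with (13) and $\rho\ge s^{-a}/2$, this gives
$$
\mathbb E\bigl[(\hat\tau-\tau)^2-V\bigr]\ge(c\,p\,s^{4-2a}-c')/N^2
$$
for constants $c,c'>0$. The average of $\nu^2$ is $O(s^{-2a/b})$. Hence, for a small constant $c_4$, (15) holds for every estimator whenever
$$
1<s^2\le\min\{N/p,\ c_4p^{1/(a-2)}\}.
$$
If $\gamma>0$ and this range is nonempty, take its right endpoint. Otherwise the claimed order is $p/N^2$, which the case $s=1$ supplies. ∎

### Proof of Corollary 4.3

Given the other folds, the $k$th summand of $\hat V$ is unbiased for the conditional variance of $U_k$. The $U_k$ are uncorrelated, so $\mathbb E\hat V=\frac19\sum_k\mathbb EU_k^2=\operatorname{Var}\hat\tau(\infty)$. For the difference in means the identity is classical. The inequality is Theorem 4.2 with $\gamma=0$. ∎

### Proof of Proposition 4.4

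By (1), the excess risk is at least $w\,\mathbb E|\tilde\beta-\beta^*|^2$. In (3) take $\rho=p/(2N)$, $s=\rho^{-1/a}$, $\eta=0$ and $\omega\sim N(0,I/p)$. Then
$$
\beta^*=\frac{2\pi_T\pi_C\,\rho s}{1-\rho+\rho s^2}\,\omega .
$$
Given the auxiliary covariates, the component of $\omega$ orthogonal to the $M$ outer covariate vectors is independent of the auxiliary responses. Its expected squared length is at least $(p-\mathbb EM)/p=1/2$. The average excess risk is therefore $\gtrsim\rho^2s^2/N$. Divide by the average of $\nu^2$, which is $O(\rho^{2/b})$ by (12). ∎

### Proof of Proposition 4.5

The populations (3) satisfy the new condition, so the lower bound stands. For the upper bound we standardize using $n$ unused covariate vectors in each training fold. This step follows the small-ball method of Koltchinskii and Mendelson (2015). As before, we may assume that $d/n$ is below a small constant.

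*Standardization.* For an affine function $\varphi$, let $q(\varphi)=\mathbb E\varphi(X)^2$. Then $\|\varphi(X)\|_a\le(K+1)q(\varphi)^{1/2}$. The Paley–Zygmund and Markov inequalities give a constant $\kappa>0$ such that
$$
P\{\varphi(X)^2\ge q(\varphi)/2\}\ge4\kappa,\qquad P\{\varphi(X)^2>q(\varphi)/\kappa\}\le\kappa .
$$
These events are unions of two half-spaces, a class of VC dimension $O(d)$. By the Vapnik–Chervonenkis inequality, all their empirical frequencies lie within $\kappa/2$ of their probabilities, except on an event of probability $O(e^{-cn})$.

Let $m(\varphi)$ be the $\lceil2\kappa n\rceil$th largest value of $\varphi(X_i)^2$. Off the exceptional event, $q/2\le m\le q/\kappa$. In a fixed countable dense list of positive definite quadratic forms, choose the first $\hat q$ with $\hat q/4\le m\le2\hat q/\kappa$. If there is none, choose the first form in the list. Let $Z$ consist of a $\hat q$-orthonormal basis of the affine functions, evaluated at $X$.

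Off the exceptional event a suitable $\hat q$ exists, and $\kappa q/4\le\hat q\le4q/\kappa$. So (2) holds with $\lambda=\kappa/4$ and $L=2(K+1)/\sqrt\kappa$.

*The estimator.* Compute $\hat\tau(\infty)$ with this $Z$, but set the prediction to zero where $S>N^{2/\alpha}$. The estimator remains unbiased, the $U_k$ remain uncorrelated, and (10) still holds.

Off the exceptional event, (4) and (5) show that the truncation increases the average of $\mathbb E_Q\Psi^2$ by at most
$$
2\,\mathbb E\bigl[|Y|\,|Z'\hat\beta|;\ S>N^{2/\alpha}\bigr]\lesssim\mathbb E_QY^2/N .
$$

It remains to bound the contribution of the exceptional event. For any basis, each core update applies a contraction and adds a vector of length at most $|Y_i|$. Hence $|\hat\beta|\le\sum_i|Y_i|$ and $|\hat\theta_j|\lesssim N\sum_i|Y_i|$, with sums over the $2n$ training responses. The truncated prediction is then at most $N^{O(1)}\sum_i|Y_i|$ in absolute value everywhere. The exceptional event is independent of those responses and of $m_T,m_C$. It therefore contributes $O(N^{O(1)}e^{-cn}\nu^2)=O(\nu^2/N^2)$ to $M_0$. ∎

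### Proof of Corollary 4.6

If $d>c_2n$, predict zero. Otherwise take $\tilde g=(1-\zeta)\hat g$, and combine Lemma 4.1 with (7) and (11) at $y=\infty$. ∎
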